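# Conditions for Drift-Free Bracket Counting on Long Sequences with Floating-Point Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over the real numbers, a single-cell linear RNN counts brackets if and only if its recurrent weight is 1 and its two increments are opposite. On a computer, every update is rounded, and the usual bounds on the accumulated error grow with the sequence length. We ask whether a network that meets the two conditions keeps counting, and prove that it does. Under default IEEE rounding with $p$ significant bits, the conditions remain necessary and sufficient on sequences of *every length*, up to a depth of order $2^p/p$. On balanced sequences of depth $D$, the total rounding error is $O(2^{-p}D\log D)$ times the increment. On Dyck-1 sequences we obtain the tight order $2^{-p}D$. Bracket counting is exceptional in this respect: for every other ratio of increments, and every other IEEE rounding mode, there are exact weights that fail at constant depth.

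## 1 Introduction

Counting is a standard test of whether Recurrent Neural Networks (RNNs) behave systematically. Networks with unbounded activations can implement counters (Weiss et al., 2018), but trained ones lose count on long inputs (El-Naggar et al., 2022). El-Naggar et al. (2023) studied this gap in a single linear cell with recurrent weight $U$, which adds $a$ for an opening bracket and $b$ for a closing one. They proved that the cell accepts the balanced sequences precisely when two *indicator conditions* hold, $a/b=-1$ and $U=1$, and suggested enforcing them during training.

That theorem concerns real arithmetic. The conditions leave $a$ free, and a learned $a$ will normally use most of the available bits, so rounding starts at small counts. With $U=1$ and $a=-b=0.1$ in double precision, three opening and three closing brackets already leave the activation at $2^{-55}$. If such errors accumulated, enforcing the conditions would only postpone failure.

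We therefore ask whether the indicator conditions characterise counting in the arithmetic that networks actually use. Our contributions are:

a) we prove that the conditions remain necessary, even when the zero check allows a tolerance;

b) we prove that they remain sufficient, with an error bound independent of the length;

c) we determine the activation on Dyck-1 sequences and the order of its worst-case error; and

d) we show that sufficiency fails for all other increment ratios and IEEE rounding modes.

## 2 Related Work

The closest result is due to Reiser and Knuth (1975). They showed that rounding to nearest, with ties to even, satisfies
$$(((x\oplus a)\ominus a)\oplus a)\ominus a=(x\oplus a)\ominus a .$$
Thus strictly alternating additions and subtractions do not drift, from any starting value. A bracket counter starts at zero, but receives the operations in an arbitrary order and passes through many floating-point spacings on both sides of zero. We know of no earlier length-independent bound for that situation.

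General summation bounds do apply. For $N$ tokens, depth $D$ and unit roundoff $u$, their leading terms have order $NuD|a|$ in the worst case (Higham, 2002) and $\sqrt N uD|a|$ under a probabilistic model of rounding (Hallman and Ipsen, 2022). For counters, we replace $N$ and $\sqrt N$ by $\log D$, without any probabilistic assumption.

For recurrent models, Chung et al. (2026) prove that exact affine state trackers cannot contract errors in the directions that separate states, so a systematic residual accumulates. Our result shows that the rounding residuals of a bracket counter cancel. Other work shows that the arithmetic affects what a recurrence can compute (Nowak et al., 2026), and that rounding can sustain a parity signal that would otherwise decay (Li et al., 2026).

Our proof traps the activations between barriers of a monotone system. This is a standard comparison argument, known in physics as the no-passing rule (Middleton, 1992). The main task is to show that the barriers exist.

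## 3 Counting Behaviour in Floating-Point Linear RNNs

We write the two brackets as $\langle$ and $\rangle$.

**Definition 1** (Count and Depth). The *count* of a sequence is its number of opening brackets minus its number of closing brackets. Its *depth* is the largest absolute count of a prefix. The language $BB$ consists of the sequences of count 0. For a sequence $s$, let $\bar s$ be the shortest sequence with the same count.

**Definition 2** (Floating-Point Arithmetic). Fix $p\ge3$ and put $u=2^{-p}$. The *floats* are the numbers $n2^e$ with $n,e\in\mathbb Z$ and $|n|<2^p$. The map $\mathrm{fl}$ rounds to the nearest float, with ties to even.

As usual, this model ignores overflow and underflow. The map $\mathrm{fl}$ is nondecreasing, is odd, and commutes with doubling. The neighbours $x^-<x<x^+$ of a float $x>0$ satisfy
$$ux\le x-x^-<2ux,\qquad ux<x^+-x\le 2ux. \tag{1}$$

**Definition 3** (Floating-Point Linear Recurrent Network). The network has float weights $U,a,b$ and initial activation 0. On reading $\langle$ or $\rangle$ it applies, respectively,
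$$P(x)=\mathrm{fl}(m(x)+a)\quad\text{or}\quad M(x)=\mathrm{fl}(m(x)+b).$$
Here $m(x)=\mathrm{fl}(Ux)$, or $m(x)=Ux$ if a fused multiply-add is used. The activation after $s$ is $h(s)$.

Tokens are processed sequentially, and any bias is included in $a$ and $b$. Our results hold for both choices of $m$.

**Definition 4** (Counting to Depth $D$). The network *counts to depth $D$* if there is an interval $I$ such that $h(s)\in I\iff s\in BB$ for all sequences $s$ of depth at most $D$, of any length, including the empty one.

The example in Section 1 shows why an interval replaces the exact zero check. A depth limit is also unavoidable: for $U=a=-b=1$, the unbalanced sequence $\langle^{2^p+1}\rangle^{2^p}$ has activation 0. The range of depths in the following theorem is therefore optimal up to a factor $O(p)$.

**Theorem 1** (Floating-Point Counting Indicators). Let $D\ge2$ and suppose that
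$$\varepsilon:=4uD(\log_2D+9)\le\tfrac12 .$$
The network counts to depth $D$ if and only if

1. $b=-a\ne0$, and
2. $U=1$.

When these conditions hold, every sequence $s$ of depth at most $D$ satisfies
$$|h(s)-h(\bar s)|<\varepsilon|a|,$$
and the thresholds $\pm a/2$ separate positive, zero and negative counts.

**Proof.** Part 1 proves necessity, using only $D\ge2$. Part 2 proves sufficiency and the error bound.

**Part 1.** We use the sequences in Table 1.

| Case | Inputs | Consequence |
|---|---|---|
| 1 | $\langle$ and $\rangle$ | $a,b\ne0$ |
| 2 | $\langle\rangle$, $\rangle\langle$ and $\langle\langle$ | $ab<0$ and $U>0$ |
| 3 | $\langle(\langle\rangle)^N$ and its mirror image | $U=1$ |
| 4 | $(\rangle\langle)^N$ and its mirror image | $b=-a$ |

*Table 1: The main test sequences for necessity.*

The *mirror network* has weights $(U,-b,-a)$. It is obtained by exchanging the brackets and negating the activation, so it also counts to depth $D$.

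**Case 1.** We have $0\in I$ and $a,b\notin I$. After negating both increments if necessary, $a>0$.

**Case 2.** Suppose $b>0$. If $U\ge0$, then $h(\langle\rangle)\ge b$ lies outside $I$. If $U<0$, monotonicity places $h(\langle\langle)$ between $h(\langle\rangle)$ and $h(\rangle\langle)$, hence inside $I$. Both are impossible, so $b<0$ and $I\subset(b,a)$. Now $U\le0$ would give $h(\langle\rangle)\le b$, so $U>0$. In particular, $P$ and $M$ are nondecreasing.

**Case 3.** Put $z_N=(MP)^N(a)$, the activation after $\langle(\langle\rangle)^N$. It lies outside $I$ and is at least $(MP)^N(0)\in I$, so it is positive. It is bounded in $N$, because $M(z_N)\in I$.

The floats $P(z_N)\ge a$ therefore take finitely many values, and so do the $z_N$. The sequence $(z_N)$ is monotone, hence eventually constant. We obtain $z,z'>0$ with $P(z)=z'$ and $M(z')=z$.

By (1), $y=\mathrm{fl}(t)>0$ implies $(1-u)y<t\le(1+u)y$.

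- If $U<1$, then $U\le1-u$. For a float $x>0$, the number $(1-u)x$ rounds down to $x^-$, so $m(x)\le(1-u)x$. Hence $(1-u)z'<(1-u)z+a$ and $(1-u)z<(1-u)z'+b$. Adding gives $a+b>0$.
- If $U>1$, then $U\ge1+2u$ and $m(x)\ge x^+>(1+u)x$. Hence $(1+u)z'>(1+u)z+a$ and $(1+u)z>(1+u)z'+b$. Adding gives $a+b<0$.

The mirror network has the same $U$ and the opposite value of $a+b$, so both alternatives are contradictory. Thus $U=1$.

**Case 4.** Suppose $a+b\neq0$. Passing to the mirror network if necessary, $0<-b\le a^-$. Put $g=a-a^-$, and let $z\in[0,a^-]$ be a float.

Since $|z+b|\le a^-$, rounding $z+b$ has error at most $g/2$. Thus $M(z)+a\ge z+g/2$. The spacing above $z$ is at most $g$. So $P(M(z))>z$, unless that spacing equals $g$, $-b=a^-$, and the error equals $g/2$. But the first two conditions put $z$ and $-b$ in one interval $[2^e,2^{e+1})$, where subtraction is exact.

Hence the activations after $(\rangle\langle)^N$ increase strictly until they reach at least $a$, and so leave $I$. This contradiction gives $b=-a$.

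**Part 2.** By scaling and symmetry, assume $a=A$ is a positive odd integer below $2^p$. All activations are then integers, and $M(x)=-P(-x)$. If $DA\le2^p$, nothing is rounded and the claims are immediate.

Otherwise, let $Q=2^K$ be the least power of two with $2^pQ\ge2DA$. The hypothesis implies $D\le2^{p-4}$, so
$$4\le Q<4uDA\le A/4. \tag{2}$$
From any integer $|x|\le A$, the first $D$ iterates of $P$ increase strictly, and all sums and activations stay below $2^pQ$. This follows by induction: each error is at most $Q/2<A/8$, and $A+9DA/8<2DA$.

For a power of two $q$, let $[t]_q$ be the multiple of $q$ nearest to $t$, with ties going to a multiple of $2q$. For an integer $t$, let $q(t)\ge1$ be the least power of two with $|t|\le2^pq(t)$. Then $\mathrm{fl}(t)=[t]_{q(t)}$. Put $\hat q(t)=\max(4,q(t))$. We call the numbers $\pm2^{p+k}$, $k\ge0$, *boundaries*.

**Lemma 1** (One Step). Let $x$ be an integer float and $t=x\pm A$. If $x$ is odd or $|t|\le2^p$, then $t$ is a float. Otherwise $\mathrm{fl}(t)=[t]_{\hat q(t)}$ is the nearest float divisible by 4, and the error is odd and less than $\hat q(t)/2$ in absolute value.

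*Proof.* If $x$ is odd, then $|x|<2^p$, so $t$ is even and $|t|<2^{p+1}$. If $x$ is even, then $t$ is odd. For $q(t)=2$ this is a tie, resolved to the adjacent multiple of 4. For $q(t)\ge4$ it is not a tie. ∎

The next two lemmas are proved in Appendix A. The first uses only $2\le D\le2^{p-4}$.

**Lemma 2** (Parallel Trajectories). Let $x,y\in[-A,A]$ be integers with $|x-y|\le A$, and let $c\le D$. Let $R$ be a power of two with $4\le R\le Q$ such that all sums formed in computing $P^c(x)$ and $P^c(y)$ are at most $2^pR$. Then
$$\bigl|P^c(y)-P^c(x)-(y-x)\bigr|\le2R-2 .$$

Put $T=(K+5)Q$. Since $K<\log_2D+2$ by (2),
$$T+2Q<\varepsilon A\le A/2. \tag{3}$$

**Lemma 3** (Common Spacings). There is a set $X$ of $Q$ consecutive integers in $[0,T]$ with the following property. For $1\le c\le D$ and $x\in X$, neither $P^c(x)$ nor $M^c(x)$ is a boundary, and $q(P^c(x))$ and $q(M^c(x))$ do not depend on $x$.

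The central step is to find one starting value from which no reversal of direction gains anything, on either side of zero.

**Lemma 4** (Barrier). There is $x_0\in X$ such that $x_c=P^c(x_0)$ and $x_{-c}=M^c(x_0)$ satisfy
$$M(x_c)\le x_{c-1},\qquad P(x_{-c})\le x_{-c+1}\qquad(1\le c\le D).$$

*Proof.* Lemma 3 gives a list of spacings for each increment $\alpha=\pm A$. We call these the two *sides*. Each list starts at 1, for $c=0$. Since $A<2^p$, each later entry equals or doubles the previous one.

Use these fixed lists to define trajectories from an arbitrary integer $x_0$. A step from spacing $q$ to spacing $q'$ sends $v$ to
$$v'=[v+\alpha]_{q'}=v+\alpha+e.$$
Call the step *safe* if $[v'-\alpha]_q=[v+e]_q\le v$.

If $y$ is an integer float that is not a boundary, then $\mathrm{fl}(t)-y$ and $[t]_{q(y)}-y$ have the same sign (possibly zero) for every integer $t$. So for $x_0\in X$, these trajectories are the true ones, and safety is the required inequality. As $X$ meets every class modulo $Q$, it suffices to find a class for which all steps are safe.

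Steps with $q=q'=1$ are exact. Steps with $q=q'\ge4$ have $|e|<q/2$. Both kinds are always safe. We treat the others by induction on the spacing.

*Base case: choosing $x_0$ modulo 4.* On each side, the step from spacing 1 to spacing 2, if present, rounds $t=x_0+c\alpha$ for a fixed $c$. It is unsafe only when $t\equiv3\pmod4$.

A step from spacing 2 has $e=\pm1$ and ends at a multiple of 4. It is unsafe only if $v\equiv2\pmod4$ and $e=1$. This can happen only at the first such step, and requires $t\equiv2$ and $\alpha\equiv1\pmod4$.

Exactly one of $A$ and $-A$ is $1$ modulo 4. So one side excludes at most two classes and the other at most one. Some class modulo 4 makes all steps with $q'\le4$ safe.

*Induction step: from $q$ to $2q$, where $4\le q<Q$.* Suppose a class modulo $q$ makes all steps with $q'\le q$ safe. Each side has at most one step from $q$ to $2q$. For that step, write
$$\alpha=[\alpha]_q+\rho,\qquad 0<|\rho|<q/2,\qquad w=v+[\alpha]_q .$$
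If $2q$ divides $w$, then $e=-\rho$ and the step is safe. If it does not and $\rho<0$, then $v'=w-q$, so $e<0$ and the step is again safe.

The two sides have opposite values of $\rho$, so only one of them imposes a condition. Adding $q$ to $x_0$ adds $q$ to every state with spacing at most $q$: rounding to a smaller spacing commutes with this shift, and no ties occur at spacing $q$. Thus one of the two lifts of our class modulo $2q$ makes $w$ divisible by $2q$ on that side. This completes the induction. ∎

We can now finish Part 2. By Lemma 4 and the definition of the $x_c$, we have $P(x_c)\le x_{c+1}$ and $M(x_c)\le x_{c-1}$ whenever the indices lie in $[-D,D]$. Also $0\le x_0$. Since $P$ and $M$ are nondecreasing, induction on the length gives $h(s)\le x_c$ for every $s$ of count $c$ and depth at most $D$.

Exchanging the brackets negates the activation, so also $h(s)\ge-x_{-c}$. For $c\ge0$ this reads
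$$P^c(-x_0)\le h(s)\le P^c(x_0). \tag{4}$$
By Lemma 2 and (3), both ends are within $T+2Q<\varepsilon A$ of $P^c(0)=h(\bar s)$. For $c=0$, (4) gives $|h(s)|<A/2$. For $c\ge1$, it gives $h(s)\ge A-x_0>A/2$. Negative counts follow by symmetry. This proves Theorem 1. ∎

## 4 Floating-Point Counting in Practice

Table 2 lists depths covered by our results in the standard formats. For example, in single precision, a balanced sequence of depth 100 ends within $0.0004|a|$ of zero, however long it is. The general worst-case bound $NuD|a|$ reaches $|a|/2$ after about 84,000 tokens.

| Format | $p$ | All sequences (Theorem 1) | Dyck-1 prefixes (Theorem 2) |
|---|---|---|---|
| Half | 11 | 19 | 128 |
| Single | 24 | 80,000 | 1,048,576 |
| Double | 53 | $2\cdot10^{13}$ | $5\cdot10^{14}$ |

*Table 2: Depths at which the indicator conditions guarantee correct ternary classification at every length.*

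### 4.1 Dyck-1 Sequences

Many experiments use only *Dyck-1 prefixes*, in which the count is never negative. On these, the activation depends on the history only through the current count and the greatest depth reached.

**Theorem 2** (Dyck-1 Activations). Suppose the indicator conditions hold and $2\le D\le2^{p-4}$. Every Dyck-1 prefix $s$ of depth exactly $D$ and count $c$ satisfies
$$h(s)=M^{D-c}P^D(0).$$
If $c=0$, then $|h(s)|<8uD|a|$. If $c>0$, then $h(s)/a>1/2$.

The error bound has the right order: if $a=1+2u$, $D\ge4$ is a power of two and $c=0$, then $h(s)=2u(D-2)$.

**Proof.** Normalise as in Part 2, and assume $DA>2^p$. For $0\le c\le d\le D$, put $y_{d,c}=M^{d-c}P^d(0)$. We show by downward induction on $c\ge1$ that $y_{d,c}>0$ and $P(y_{d,c-1})=y_{d,c}$.

Let $y=y_{d,c}$. The induction hypothesis gives $P^{d-c}(y)=P^d(0)>P^{d-c}(0)$, so $y>0$. If $t=y-A$ is a float, then $P(M(y))=y$.

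Otherwise $y$ is even and $t>2^p$, so neither $y-A$ nor $y+A$ is a float. The step that produced $y$ was therefore inexact, and $4\mid y$ by Lemma 1. Now $M(y)+A$ is at distance less than $\hat q(t)/2$ from $y$. Every other float divisible by 4 is at distance at least $\hat q(y)\ge\hat q(t)$ from $y$. Lemma 1 again gives $P(M(y))=y$.

Consequently, a closing bracket sends $y_{d,c}$ to $y_{d,c-1}$. An opening bracket sends it to $y_{d,c+1}$ if $c<d$, and to $y_{d+1,d+1}$ if $c=d$. This proves the formula.

Put $y=y_{D,0}$, so that $P^D(y)=P^D(0)$. We have $y\ge M(0)=-A$. We also have $y<A$, since $P^D(A)>P^{D-1}(A)=P^D(0)$. Lemma 2 gives $|y|<2Q<8uDA\le A/2$. For $c\ge1$, it follows that $y_{D,c}\ge P(y)>A/2$.

For the example, $A=H+1$ with $H=2^{p-1}$. Lemma 1 gives $P^3(0)=3H+4$, and then
$$P^c(0)=cH+2^{\lfloor\log_2c\rfloor}\qquad(4\le c\le D).$$
On the way down, $cH+D-1$ rounds to $cH+D$ for each $c\ge2$. The last two steps are exact and end at $D-2$. Undoing the scaling multiplies this by $2u$. ∎

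If $\langle^D\rangle^D$ returns exactly to zero, the proof shows that $P$ and $M$ move along the chain of values $\pm P^c(0)$. This single sequence therefore decides whether the *exact* zero check is correct on all sequences of depth at most $D$.

The bound of Theorem 1 also holds for a ReLU cell with $U=1$ and $a=-b>0$ on Dyck-1 prefixes. Applying $\max(0,\cdot)$ preserves both inequalities in (4), because $x_c\ge0$ for $c\ge0$.

### 4.2 Other Ratios and Rounding Modes

Counter machines allow arbitrary integer increments (Merrill, 2020). For coprime positive integers $k$ and $l$, give opening brackets weight $k$ and closing brackets weight $-l$. Over the reals, $U=1$ and $a/b=-k/l$ suffice to detect weighted count zero. Among all these ratios and the five IEEE rounding modes, only the combination in Theorem 1 keeps this guarantee.

**Theorem 3** (Drift). Let $2^p\ge600kl$. Suppose that either

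- ties go to even and $(k,l)\ne(1,1)$, or
- rounding is upward, downward, toward zero, or to nearest with ties away from zero.

Then there are float weights with $U=1$ and $a/b=-k/l$ for which no interval test detects weighted count zero on all sequences of weighted depth at most $14kl$.

**Proof.** Choose an odd $A$ within 1 of $2^p/(8kl)$. Put $a=kA$, $b=-lA$ and $L=klA$. Then $L\ge74kl$ and $|8L-2^p|\le8kl$, so $a$ and $b$ are floats. Consider
$$s_N=\langle^{10l}\,\bigl(\langle^{4l}\rangle^{4k}\bigr)^N\,\rangle^{10k},$$
which has weighted count zero and weighted depth at most $14kl$.

While the computation stays in $(2^p,2^{p+1})$, an even increment is added exactly and an odd increment has error $\pm1$. In each of the four other modes, these nonzero errors all have the same sign.

With ties to even, the initial run ends at a multiple of 4: it is exact if $k$ is even, and its last step is a tie if $k$ is odd. Each run inside a repeated block then starts and ends at a multiple of 4, and an odd increment $\alpha$ always has error $[\alpha]_4-\alpha$.

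In every case, the blocks have fixed errors $e_a,e_b\in\{0,\pm1\}$ per token, each zero exactly when its increment is even. Each block therefore adds $d=4(le_a+ke_b)$. By coprimality, $d=0$ would require $k=l=1$ and errors of opposite sign, which the hypothesis excludes.

Take the least $N$ with $N|d|\ge L+10(k+l)$. Inductively, the accumulated error never exceeds $L+28(k+l)\le L+56kl$. The sums in the blocks thus lie in
$$[9L-56kl,\;15L+56kl]\subset(2^p,2^{p+1}),$$
as required. Each step of the two outer runs has error at most 1, so $|h(s_N)|\ge L\ge\max(a,-b)$. Any interval containing $0$ and $h(s_N)$ contains $a$ or $b$, and so accepts a single bracket. ∎

In particular, changing only the tie-breaking rule makes some exact double-precision bracket counter fail at depth 14.

## 5 Conclusions and Future Work

The indicator conditions for linear bracket counters remain necessary and sufficient under default floating-point rounding. Within the stated depths, a cell that meets them classifies correctly with thresholds $\pm a/2$ at every length, whatever value of $a$ it has learned. This supports enforcing the conditions during training. For other ratios, enforcing the analogous conditions is not enough.

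We have not determined whether the factor $\log D$ is needed when the count can change sign. It enters only through Lemma 3. Further questions concern parallel evaluation, which changes the order of the additions, and counters distributed over several cells.

## A Proofs of the Trajectory Lemmas

**Proof of Lemma 2.** Assume $x\le y$. Then $y\le P(x)$, because $P(x)=x+A$ for $x\le0$ and $P(x)\ge A$ for $x\ge0$. By monotonicity, the sums
$$r_i=P^{i-1}(x)+A,\qquad t_i=P^{i-1}(y)+A$$
interleave: $0\le r_i\le t_i\le r_{i+1}$. Let $e_i$ and $e'_i$ be their rounding errors. We bound $\sum_{i\le c}|e_i-e'_i|$ by grouping the indices according to $g=\hat q(t_i)$.

*The group $g=4$.* If no $t_i$ in this group exceeds $2^p$, all its errors vanish. Otherwise let $j$ be the first index with $t_j>2^p$. Earlier steps are exact.

For $i\ge j+3$ in the group, both sums at step $i-2$ exceed $2^p$, so both results are even. By Lemma 1, step $i-1$ then ends at multiples of 4, and $e_i=e'_i=[A]_4-A$. The three remaining indices contribute at most 6.

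*A group $g\ge8$.* Let $j$ be its first index. For $i\ge j+2$ in the group, interleaving shows that both trajectories round to spacing $g$ at steps $i-1$ and $i$. Hence $e_i=e'_i=[A]_g-A$.

For the first two indices, observe that $P^{j-1}(x)\ge2^pg/4$. Otherwise $r_j$ would be below the float $2^p(g/4+1)$, giving
$$t_j\le P^j(x)+A<2^p(g/4+2)\le2^pg/2,$$
contrary to $q(t_j)=g$.

All states before and after these two steps are therefore multiples of $g/2$, and so is $e_i-e'_i$. Lemma 1 gives $|e_i-e'_i|<g$ within the group, so each of the two indices contributes at most $g/2$.

The total is at most $6+(8+16+\dots+R)=2R-2$. ∎

**Proof of Lemma 3.** Since $M^c(x)=-P^c(-x)$, it suffices to study $P^c$ on $[-T,T]$. For $1\le c\le D$, its values lie in $(0,2^pQ)$. So only the boundaries $B_k=2^{p+k}$ with $0\le k<K$ matter.

By Lemma 2 and (3),
$$P^{c+1}(-T)=P^c(A-T)>P^c(T)\qquad(1\le c<D).$$
The intervals $[P^c(-T),P^c(T)]$ are thus disjoint, and each $B_k$ belongs to at most one of them.

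If $B_k$ belongs to none, put $J_k=\varnothing$. Otherwise, for the corresponding $c$, let $z$ be the least integer in $[-T,T]$ with $P^c(z)\ge B_k$. Put
$$R_k=\max(4,2^{k+1}),\qquad J_k=\{z,\dots,z+2R_k-2\}.$$
If $x\in[-T,T]$ and $P^c(x)=B_k$, then also $P^c(z)=B_k$, and Lemma 2 with $R=R_k$ gives $x\in J_k$. Hence every $P^c$ with $1\le c\le D$ maps any run of consecutive integers in $[-T,T]$ that avoids $J_k$ strictly to one side of $B_k$.

Remove from $\{0,\dots,T\}$ the $K$ sets $\{|x|:x\in J_k\}$. Each is a run of consecutive integers, and their total size is at most
$$\sum_{k<K}(2R_k-1)=4Q-K.$$
More than $(K+1)Q$ integers remain, in at most $K+1$ runs. One of these contains a set $X$ of $Q$ consecutive integers. Both $X$ and $-X$ avoid every $J_k$, which proves the lemma. ∎
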